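# When TCP-like Flow Control Converges in Fluid Networks of Fair Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fluid networks in which a session raises its rate while its path has room for it, and lowers its rate while any of its own fluid is queued. Andrews and Slivkins showed that such feedback can oscillate forever with FIFO and priority servers, and asked what happens under generalized processor sharing (GPS). We answer this question. Call a flow control *monotone* if the ratio of its decrease speed to its increase speed is nondecreasing in the rate. Additive increase with additive or multiplicative decrease is monotone.

If each session has the same weight at all of its servers, then any mixture of monotone flow controls converges, on every network and from every initial state. Without propagation delays, the rates reach the weighted max-min fair allocation in finite time and all queues empty. With sufficiently small round-trip delays $\tau$, the rates end within $O(\tau)$ of this allocation and the queues are $O(\tau^2)$.

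Neither hypothesis can be dropped. Every smooth non-monotone flow control oscillates in some equal-weight network whose other sessions are monotone. Additive increase with multiplicative decrease oscillates in a six-server network whose weights are arbitrarily close to equal.

**Keywords:** flow control, fair queueing, max-min fairness, stability.

## I. Introduction

This paper asks whether a scheduling discipline can make TCP-like flow control converge when the dynamics of the queues are taken into account. The classical convergence theorems [10], [11] let a server react to the sum of the *injection* rates of its sessions. A real server reacts to *arrival* rates, which have been reshaped by every queue upstream.

Andrews and Slivkins [1] showed that the difference matters. For a broad class of flow controls, they built a network of FIFO and two-priority FIFO servers that oscillates forever, although the injection rates never overload a server. Tang et al. [16] later found other instabilities caused by queue dynamics. As a remedy, [1] points to joint designs of the scheduler and the flow control, such as Stolyar's [15]. It also asks for a convergence theorem in its own model, and asks whether oscillations occur under GPS, the fluid form of weighted fair queueing [5], [13].

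One may expect fair queueing to isolate the sessions, but it only bounds their service from below. Consider two sessions at a server of capacity 2. While the first sends at rate $1-u$, the second can climb toward $1+u$. When the first recovers, the second builds a queue, and by the time this queue has drained its rate is below 1. Now the first session can climb. In a network, one session's shortfall can be exploited at many servers at once, and a draining queue can hit later servers with a burst.

We show that these exchanges die out in every network, and we identify the exact property of the flow control that is responsible.

### A. The model: network dynamics

There are $N$ sessions and finitely many servers. Session $i$ injects fluid at rate $x_i(t)$ into a fixed path that visits each server at most once. The union of the paths may contain cycles. Server $k$ has capacity $c_k$, an unlimited buffer, and a set $S_k$ of sessions with weights $w_{ik}>0$. The weights are *consistent* if $w_{ik}=w_i$ does not depend on $k$.

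Let $q_{ik}$, $a_{ik}$ and $d_{ik}$ be the queue, arrival rate and departure rate of session $i$ at server $k$. They satisfy
$$\dot q_{ik}=a_{ik}-d_{ik},\qquad \sum_{i\in S_k}d_{ik}\le c_k .$$
The server is *saturated* if the last inequality is an equality. Its *level* $\theta_k$ is $\max_i d_{ik}/w_{ik}$ if it is saturated, and $\infty$ otherwise. The GPS rule is
$$q_{ik}>0\ \Longrightarrow\ d_{ik}=w_{ik}\theta_k .$$

Let $\tau_{ik}\ge0$ be the propagation delay from source $i$ to server $k$, which is nondecreasing along the path. Thus $a_{ik}(t+\tau_{ik})$ equals $x_i(t)$ if $k$ is the first server, and equals $d_{ik'}(t+\tau_{ik'})$ if $k'$ is the preceding server. Let $\tau_i\ge\max_k\tau_{ik}$ be the round-trip propagation delay, and let $\tau=\max_i\tau_i$. The *backlog* of session $i$ is
$$Q_i(t)=\sum_k q_{ik}(t+\tau_{ik}).$$

### B. The model: flow control

We use the three modes of [1]. At time $t$, session $i$ is

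- *blocked* if $Q_i(t)>0$;
- *happy* if $Q_i(t)=0$ and $x_i(t)<w_{ik}\theta_k(t+\tau_{ik})$ at every server on its path;
- *stable* otherwise.

A *flow control* is a pair of functions $(\alpha,\beta)$ of the rate. The increase speed $\alpha$ is continuous on $[0,\infty)$ and lies between two positive bounds. The decrease speed $\beta$ is continuous and positive on $(0,\infty)$. We set $\beta(0)=0$, so that rates stay nonnegative.

The source learns its mode after one round trip. At time $t+\tau_i$ it obeys
$$\begin{cases}\dot x_i=\alpha_i(x_i)&\text{if it was happy at time } t,\\ \dot x_i=-\beta_i(x_i)&\text{if it was blocked at time } t,\\ -\beta_i(x_i)\le\dot x_i\le\alpha_i(x_i)&\text{if it was stable at time } t.\end{cases}$$
On $[0,\tau_i]$ only the last condition is required. In [1] a stable session holds its rate. We allow more because, without delays, a session must be able to follow a share that falls slowly.

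A *trajectory* consists of nonnegative, locally Lipschitz functions $x_i,q_{ik}$ and nonnegative, locally bounded, measurable rates $a_{ik},d_{ik}$ that obey these rules for almost every $t\ge0$.

**Definition.** A flow control is *monotone* if $\gamma=\beta/\alpha$ is nondecreasing.

The main examples have constant $\alpha$, with either $\beta(x)=\delta$ (additive decrease, AIAD) or $\beta(x)=\delta x$ (multiplicative decrease, AIMD).

### C. The main result and its converses

Let $x^*$ be the weighted max-min fair allocation.

**Theorem 1.** *Suppose that the weights are consistent and that each session uses a monotone flow control, not necessarily the same one. There are numbers $C_*,\tau_0>0$ and times $T(M)$, all independent of the delays, with the following property. If $\tau\le\tau_0$, then every trajectory with $x_i(0),Q_i(0)\le M$ for all $i$ satisfies*
$$|x_i(t)-x_i^*|\le C_*\tau,\qquad Q_i(t)\le C_*\tau^2\qquad\text{for all } i \text{ and all } t\ge T(M).$$
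*In particular, if $\tau=0$, then from time $T(M)$ on the rates are exactly fair and all queues are empty.*

*If every session uses AIAD or AIMD, then $T(M)$ is bounded by a fixed polynomial in $N$, $M$, and the largest of the capacities, weights, flow control parameters and their reciprocals.*

The time bound does not involve the number of servers or the lengths of the paths. Large delays can be traded against small gains.

**Corollary 2.** *In the setting of Theorem 1, let the delays be arbitrary, and multiply every $\alpha_i$ and $\beta_i$ by a gain $\sigma>0$ with $\sigma\tau\le\tau_0$. Then every trajectory eventually satisfies $|x_i-x_i^*|\le C_*\sigma\tau$ and $Q_i\le C_*\sigma\tau^2$.*

*Proof.* Multiplying times and queues by $\sigma$ gives a trajectory with the original flow controls and with delays at most $\sigma\tau$. ∎

The next two theorems show that both hypotheses of Theorem 1 are needed.

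**Theorem 3.** *Let $(\alpha,\beta)$ be a flow control that is continuously differentiable on $(0,\infty)$ and is not monotone. Then some acyclic network with equal weights and $\tau=0$ has a nonconstant periodic trajectory. Each session in this network uses either $(\alpha,\beta)$ or a flow control whose ratio of speeds is constant. If $\alpha$ is constant, the latter sessions use AIAD.*

Hence, without delays, a continuously differentiable flow control converges alongside monotone sessions in every network with consistent weights *if and only if* it is monotone.

**Theorem 4.** *Fix any AIMD flow control and any $\varepsilon\in(0,1]$. There is a network of six servers and six sessions, all using this flow control, with weights in $\{1,1+\varepsilon\}$ and $\tau=0$, that has a nonconstant periodic trajectory.*

### D. Remarks

Several earlier results connect fair queueing with max-min fairness.

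- Hahne [8] proved that round-robin service with sufficiently large hop-by-hop windows gives max-min fair throughputs.
- Massoulié and Roberts [12] described the static regime of fixed end-to-end windows.
- Shenker [14] analyzed feedback control with each queue replaced by its steady state. He showed that a fair-share discipline gives the linearized dynamics a triangular form.
- Godfrey, Schapira, Zohar and Shenker [7] obtained the closest result. They prove convergence under weighted fair queueing for "probing increase, educated decrease" sources. In their model excess traffic is dropped rather than stored, and a congested source uses its measured throughput to decide how far to back off.

Our sources see only their mode. They must also drain the queues that they create, which forces them below their fair rates. To our knowledge, Theorem 1 is the first global convergence theorem for AIMD with such queue dynamics on arbitrary networks. The induction over bottleneck levels is standard in the work above. The new ingredients are the energy function and the argument that it is dissipated.

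Monotonicity is a weak, continuous form of the fairness criterion of Chiu and Jain [4]; see also [2]. There it makes the rates at a single shared bottleneck approach each other. Here it separates convergence from oscillation, and the borderline case of AIAD is on the convergent side. Oscillations caused by routers that rank sessions differently are known in models without queues [7], [9]. Theorem 4 is an explicit example of this kind, with arbitrarily small disagreement.

The linear dependence on $\tau$ cannot be improved. Consider one AIMD session at one server, started empty and well below the capacity $c$. Each time its rate passes $c$, it goes on to $c+\alpha\tau$. Its queue then empties at a rate below $c$, and the cycle repeats.

Theorem 1 applies to all trajectories, so uniqueness is not needed. When all round trips and all delays between consecutive servers are positive, trajectories can be built by the method of steps from solutions for a single GPS server [6]. We do not prove an existence theorem for $\tau=0$. However, $T(M)$ does not depend on $\tau$, so exact convergence also holds for every limit of trajectories as $\tau\to0$.

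### E. Preliminaries

In Sections II–IV the weights are consistent, the flow controls are monotone, and $\tau\le1$. We measure the fluid of session $i$ in units of $w_i$. This preserves monotonicity, and the server rules become
$$\sum_{i\in S_k}w_id_{ik}\le c_k,\qquad d_{ik}\le\theta_k,\qquad d_{ik}=\theta_k\ \text{ if } q_{ik}>0 .$$

The fair rates $r_i=x_i^*/w_i$ are computed in at most $N$ rounds [3]. Let $D$ be the set of sessions whose rates were fixed in earlier rounds, and let $U_k=S_k\setminus D$. For each server with $U_k\neq\emptyset$, put
$$r^{(k)}=\frac{c_k-\sum_{j\in S_k\cap D}w_jr_j}{\sum_{j\in U_k}w_j},\qquad r=\min_k r^{(k)}.$$
The servers that attain the minimum are *tight*, and their sessions outside $D$ receive rate $r$.

The value $r$ increases from round to round. Let $r_{\min}$ be its first value, and note that $\theta_k\ge r_{\min}$ at all times. Let $g>0$ be the minimum of 1 and of all the positive differences $r^{(k)}-r$, over all rounds.

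Put $X=\max_{i,k}c_k/w_i+\max_i\sup\alpha_i$. Choose $\Lambda\ge2$ to bound $N$, $X$ and $1/r_{\min}$. Choose it also to bound the weights, the values of the $\alpha_i$, the values of the $\beta_i$ on $[r_{\min}/2,X]$, and the reciprocals of all these. A *constant* is a number between $\Lambda^{-m}$ and $\Lambda^m$ for some absolute $m$. The letters $C$ and $\kappa$ denote large and small constants that may change from line to line. We write $W=\sum_iw_i$ and $K=W/\min_iw_i$.

We discard the null set of times at which a rule fails or an empty queue does not have derivative zero, together with its shifts by sums and differences of the delays. The remaining times are *regular*. All statements about rates refer to regular times.

### F. Organization of the paper

Section II outlines the proof of Theorem 1. Section III treats a single session, and Section IV treats the full network. Sections V and VI prove Theorems 3 and 4. Section VII lists open questions.

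## II. Overview of the Convergence Proof

Take $\tau=0$ and AIAD, and consider a server that is tight in the first round. Each of its sessions is guaranteed rate $r$ along its whole path. Give such a session the *energy*
$$e=\frac{\delta}{\alpha}\,Q+\frac{(x-r)^2}{2\alpha}.$$
While the session is happy, $\dot e=x-r$. While it is blocked and served at rate $y\ge r$, we have $\dot e=-(\delta/\alpha)(y-r)\le0$. So a session can gain energy only by receiving more than its share. The tight server cannot give out more than the sum of the shares, so the total energy cannot grow. Monotonicity is what extends this calculation to other flow controls.

We must still exclude oscillations that lose no energy. In such an oscillation, the service of a session would have to drop at once from above $r$ to exactly $r$. Arrival rates can jump, but a rate that is *below* $r$ cannot jump up: it is an injection rate that has passed through empty queues. So the room that allowed a session to exceed $r$ disappears only gradually.

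It follows that an oscillation of amplitude $A$ loses a fixed fraction of its energy in time $O(A)$. These times form a geometric series, which gives convergence in finite time. Delays, and the errors of sessions settled earlier, are small additive terms in this argument.

## III. Single Session

When we discuss one session $i$, we read server $k$ at time $t+\tau_{ik}$. With this convention its path has no delays. Let $s_i(t)$ be the smallest level on the path, and let $y_i(t)$ be the departure rate from the last server. Then $\dot Q_i=x_i-y_i$.

### A. Single session: the path

Consider any run of consecutive servers on the path. If the session's queues in the run are all empty, then fluid leaves the run at the rate at which it enters. Otherwise it leaves at a rate equal to the level of the last server with a nonempty queue. This has three consequences.

- **(P1)** If the session is blocked, then $y_i\ge s_i$.
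- **(P2)** If it is not blocked, then all its departure rates equal $x_i$, and $x_i\le s_i$. It is happy if $x_i<s_i$ and stable if $x_i=s_i$.
- **(P3)** In all cases $d_{ik}\ge\min(x_i,s_i)$.

**Lemma 5.** *Suppose that $x_i(0),Q_i(0)\le M$ for all $i$, where $M\ge1$. There are a time $t_*\le CM^2$ and a constant $L$ such that $x_i\le X$, $Q_i\le C$ and $|\dot x_i|\le L$ from time $t_*$ on.*

*Proof.* If $t\ge\tau_i$ and $x_i(t)>X$, then $x_i(t-\tau_i)$ exceeds every $c_k/w_i$. By (P2) the session was blocked at time $t-\tau_i$, so $\dot x_i(t)\le-\inf\alpha_i\cdot\gamma_i(X)\le-\kappa$. Hence $x_i\le X$ after some time $t'\le CM$, and $Q_i(t')\le CM^2$. By monotonicity $\beta_i\le\gamma_i(X)\sup\alpha_i$ on $[0,X]$, which gives $L$.

Now consider an interval after $t'$ during which the session is blocked. After time $C$ in this interval we have $x_i\le r_{\min}/2$, whereas $y_i\ge r_{\min}$ by (P1). So $Q_i$ grows by at most $C$ and then falls at speed at least $r_{\min}/2$. The first such interval ends by time $CM^2$, and any later one starts with $Q_i=0$. ∎

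From now on all times are at least $t_*$, and we take $L\ge\max_i\sup\alpha_i$.

**Lemma 6.** *Suppose that $s_i\ge\rho$ from time $t$ on. Then for every server $k$ on the path and every $t'>t$,*
$$\min\{d_{ik}(t'),\rho\}\le\min\{d_{ik}(t),\rho\}+L(t'-t).$$

*Proof.* We may assume that $d_{ik}(t)+L(t'-t)<\rho$. Since $d_{ik}(t)<\rho$, the session's queues up to and including $k$ are empty at time $t$, and $d_{ik}(t)=x_i(t)$. Hence $x_i<\rho$ on $[t,t']$. The sum of these queues has negative derivative whenever it is positive, so it stays zero. Thus $d_{ik}(t')=x_i(t')\le x_i(t)+L(t'-t)$. ∎

### B. Single session: the energy

Fix $r\in[r_{\min},X]$ and $\eta\ge\tau$, and put $\rho=r-K\eta$. Let
$$z_i(t)=x_i(t+\tau_i).$$
Then $\dot z_i(t)$ is governed by the mode at time $t$, and $|z_i-x_i|\le L\eta$. Define
$$e_i=\gamma_i(r)\,Q_i+P_i(z_i),\qquad P_i(z)=\int_r^z\frac{\xi-r}{\alpha_i(\xi)}\,d\xi .$$
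Note that $\kappa(z-r)^2\le P_i(z)\le C(z-r)^2$. We also use
$$\lambda_i=1-\frac{\dot z_i}{\alpha_i(z_i)},\qquad G_i=\bigl(\gamma_i(z_i)-\gamma_i(r)\bigr)(z_i-r).$$
We have $0\le\lambda_i\le C$, with $\lambda_i=0$ when the session is happy and $\lambda_i\ge1$ when it is blocked. Monotonicity says that $G_i\ge0$.

**Lemma 7.** *Whenever $s_i\ge\rho$,*
$$\dot e_i\le (y_i-r)-\kappa\lambda_i(s_i-\rho)+C\eta, \tag{1}$$
*where $0\cdot\infty=0$. If the session is also blocked, then*
$$\dot e_i\le -G_i+C\eta. \tag{2}$$

*Proof.* We drop the index $i$. Suppose first that the session is not blocked. Then $y=x$ and $\dot e=(z-r)-\lambda(z-r)$. If it is happy, then $\lambda=0$. If it is stable, then $x=s$, so $z-r\ge(s-\rho)-(K+L)\eta$. In both cases (1) follows.

If the session is blocked, then
$$\dot e=\gamma(r)(x-y)-\gamma(z)(z-r)=-\gamma(r)(y-r)-G+\gamma(r)(x-z).$$
By (P1), $y-r\ge(s-\rho)-K\eta\ge-K\eta$, which gives (2). It also gives $\dot e-(y-r)\le-(s-\rho)+C\eta$, and (1) follows because $\lambda\le C$. ∎

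## IV. Full Network

### A. Full network: the induction

Fix a round of the computation of the fair rates, with its set $D$ and its rate $r$. Say that $D$ is *$\eta$-settled from time $t_D$* if, for all $j\in D$ and all servers $k$ on the path of $j$,
$$|x_j-r_j|\le\eta,\qquad |d_{jk}-r_j|\le\eta,\qquad Q_j\le\eta^2\qquad\text{from time } t_D \text{ on}.$$
Let $D'$ be $D$ together with the sessions whose rates are fixed in this round.

**Lemma 8.** *There is a constant $C_0\ge1$, the same for all rounds, with the following property. If $D$ is $\eta$-settled from time $t_D\ge t_*$, where $\tau\le\eta\le g/C_0$, then $D'$ is $C_0\eta$-settled from time $t_D+C_0$.*

We assume the hypothesis of Lemma 8 until its proof is completed in Section IV-D. If a server $k$ with $U_k\neq\emptyset$ is saturated at a time after $t_D$, then
$$c_k\le\sum_{j\in S_k\cap D}w_j(r_j+\eta)+\theta_k\sum_{j\in U_k}w_j .$$
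Therefore, whether or not it is saturated,
$$\theta_k\ge r^{(k)}-K\eta\ge\rho. \tag{3}$$
In particular $s_i\ge\rho$ for every $i\notin D$, so Lemmas 6 and 7 apply to these sessions.

### B. Full network: service cannot collapse

**Lemma 9.** *Let $i\notin D$ and $b\ge6K\eta$. Suppose that at a regular time $t\ge t_D+1$ session $i$ is not blocked and $x_i(t)\ge r+b$. Then*
$$s_i-\rho\ge\frac{b}{3K}\qquad\text{on }\Bigl[t,\ t+\frac{b}{3KL}\Bigr].$$

*Proof.* Fix a server $k$ on the path and use its own clock. Put $t_k=t+\tau_{ik}$ and
$$m(t')=\sum_{j\in U_k}w_j\min\{d_{jk}(t'),\rho\}.$$
By (P2) we have $d_{ik}(t_k)\ge r+b$, so
$$c_k\ge\sum_{j\in S_k\cap D}w_j(r_j-\eta)+m(t_k)+w_ib .$$
If the server is saturated at a time $t'\ge t_k$, then
$$c_k\le\sum_{j\in S_k\cap D}w_j(r_j+\eta)+m(t')+W\bigl(\theta_k(t')-\rho\bigr).$$
Lemma 6 gives $m(t')\le m(t_k)+WL(t'-t_k)$. Combining the three inequalities,
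$$\theta_k(t')-\rho\ge b/K-2\eta-L(t'-t_k).$$
This is at least $b/(3K)$ on the stated interval. If the server is not saturated, its level is infinite. ∎

### C. Full network: contraction at a tight server

Fix a tight server $l$. For $i\in U_l$, let $Q_i^+$ be the part of $Q_i$ that lies strictly downstream of $l$. For $t\ge t_D+2$, define
$$V(t)=\sum_{i\in U_l}w_i\,(e_i+Q_i^+)(t-\tau_{il}).$$
In this subsection we shift the clock of each session $i\in U_l$ by $\tau_{il}$, so that it agrees with the clock of $l$. Since $Q_i^+\le Q_i\le Ce_i$, we have $\kappa\sum_ie_i\le V\le C\sum_ie_i$. By Lemma 5 there is a constant $A_0$ with $V\le A_0^2$ at all these times.

We have $\dot Q_i^+=d_{il}-y_i$. Since $l$ is tight, $\sum_{i\in U_l}w_i(d_{il}-r)\le W\eta$. Summing (1) therefore gives
$$\dot V\le-\kappa\sum_{i\in U_l}\lambda_i(s_i-\rho)+C\eta. \tag{4}$$

**Lemma 10.** *There are constants $H$, $C_1$ and $\kappa_1$ with the following property. Suppose that $A>0$, $C_1\eta\le A\le A_0$ and $V(t_0)\le A^2$. Then $V\le2A^2$ on $J=[t_0,t_0+HA]$, and*
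$$V(t_0+HA)\le(1-\kappa_1)A^2 .$$

*Proof.* We will choose a small constant $\varepsilon$, then constants $H_0<H$, and finally $C_1$. The constants $C$ and $\kappa$ below do not depend on these choices. Choosing $C_1$ last lets us make $\eta/A$ as small as each step requires.

The last term of (4) contributes at most $C\eta HA$ over $J$. We call this the *drift*. It is an arbitrarily small multiple of $A^2$. In particular $V\le2A^2$ on $J$, and so
$$e_i\le CA^2,\qquad |z_i-r|\le CA\qquad\text{on } J. \tag{5}$$
Call a regular time *high* for session $i$ if the session is not blocked and $z_i\ge r+\varepsilon A$. Let $I=[t_0,t_0+H_0A]$.

*Case 1: some session $i\in U_l$ has a high time $t\in I$.* Put $b=\varepsilon A/2$ and $h=b/(3KL)$. Then $x_i(t)\ge r+b$, so Lemma 9 gives $s_i-\rho\ge b/(3K)$ on $[t,t+h]$. There are two possibilities.

(a) Suppose that $\int_t^{t+h}\lambda_i\ge h/4$. Then by (4), $V$ loses at least $\kappa\varepsilon^2A^2$ on this interval, apart from the drift.

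(b) Suppose that $\int_t^{t+h}\lambda_i<h/4$. Since $\lambda_i\ge1$ while the session is blocked, it is not blocked at some regular time $t'\in[t+h/2,t+h]$. Let $\Phi$ be an antiderivative of $1/\alpha_i$. Then
$$\Phi(z_i(t'))-\Phi(z_i(t))=\int_t^{t'}(1-\lambda_i)\ge h/4 .$$
So $t'$ is also high, and we repeat the argument from $t'$.

Each repetition takes time at most $h$ and raises $\Phi(z_i)$ by at least $h/4$. By (5), $\Phi(z_i)$ varies by at most $CA$ on $J$. If we take $H=H_0+C$ with $C$ large enough, then (a) must occur inside $J$. Hence $V(t_0+HA)\le A^2-\kappa\varepsilon^2A^2$ plus the drift.

*Case 2: no session of $U_l$ has a high time in $I$.* Fix $i\in U_l$. Let $e_*\le C\varepsilon^2A^2$ be the maximum of $P_i(z)$ over $z\ge0$ with $|z-r|\le\varepsilon A$. Consider a regular time in $I$ at which $e_i>e_*$.

If the session is not blocked, then $z_i<r-\varepsilon A$, because the time is not high. Hence $x_i<\rho$ and the session is happy. So $\dot e_i=z_i-r\le-\varepsilon A$ and $\dot z_i\le L$.

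If the session is blocked, then (2) holds and $\dot z_i=-\beta_i(z_i)$. Moreover, $\beta_i(z_i)\ge\kappa$ or $G_i\ge\kappa$. Indeed, the first inequality holds if $z_i\ge r/2$ or $\gamma_i(z_i)\ge\gamma_i(r)/2$, and otherwise $G_i\ge\gamma_i(r)r/4$.

Since $A\le A_0$, in both modes we obtain
$$\dot e_i\le C\eta,\qquad \frac{d}{dt}\Bigl(e_i+\frac{\varepsilon A}{2L}z_i\Bigr)\le-\kappa\varepsilon A .$$
By (5), the expression in parentheses varies by at most $CA^2$. So if $H_0=C/\varepsilon$ with $C$ large enough, then $e_i\le e_*$ at some time in $I$. From that time to the end of $I$, the first inequality gives $e_i\le e_*+C\eta H_0A$.

This holds for every $i\in U_l$. Hence $V(t_0+HA)\le C\varepsilon^2A^2+C\eta HA$, which is at most $A^2/2$ for a suitable $\varepsilon$. ∎

### D. Full network: proof of the main theorem

*Proof of Lemma 8.* We take $C_0$ large enough that $C_1\eta\le A_0$. Apply Lemma 10 repeatedly from time $t_D+2$, with amplitudes
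$$A_{m+1}=\max\bigl\{\sqrt{1-\kappa_1}\,A_m,\ C_1\eta\bigr\}.$$
The windows with $A_m>C_1\eta$ have total length at most $2HA_0/\kappa_1$, which is a constant. If $\eta>0$, then $V\le2C_1^2\eta^2$ ever after. If $\eta=0$, then $V$ is zero at the limit of these windows, and it stays zero by (4).

Doing this for all tight servers, we find that after time $t_D+C$,
$$|x_i-r|\le C\eta,\qquad Q_i\le C\eta^2\qquad\text{for all } i\in D'\setminus D .$$

It remains to bound the departure rates of these sessions. By (P3) they are at least $r-C\eta$. All sessions of a tight server lie in $D'$, and their weighted fair rates sum to its capacity. So at a tight server the lower bounds imply an upper bound $d_{ik}\le r+C_2\eta$. We choose the constant $C_2$ so that also $x_i\le r+C_2\eta$.

Now consider a maximal run of non-tight servers on the path of $i$. Fluid enters the run from the source or from a tight server, hence at rate at most $r+C_2\eta$. By (3), every level in the run is at least $r+g-K\eta$. This is at least $r+(C_2+1)\eta$ if $C_0\ge K+C_2+1$.

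The session's backlog in the run is at most $C\eta^2$, and it falls at speed at least $\eta$ while it is positive. So it is zero after a further time $C\eta$, and it stays zero. From then on, all departure rates in the run equal the entering rate, and so are at most $r+C_2\eta$. ∎

*Proof of Theorem 1.* The empty set is $\tau$-settled from time $t_*$. Let $\tau_0=g/C_0^{N}$, and apply Lemma 8 once in each round. The set of all sessions is then $C_0^N\tau$-settled from time $t_*+NC_0\le CM^2$. Returning to the original units gives the stated bounds.

For AIAD and AIMD, $\Lambda$ can be taken polynomial in the quantities listed in the theorem. Every constant is bounded by a fixed power of $\Lambda$, so $T(M)$ is polynomial. ∎

## V. Non-monotone Flow Control

This section proves Theorem 3. A non-monotone session can gain energy during a cycle, but the gain may be very small. We therefore build a network that loses almost none. It lets the session climb while a server stays almost saturated, and then cuts its service almost instantly.

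### A. Non-monotone flow control: construction

The ratio $\gamma$ is strictly decreasing on some interval $[x_-,x_+]\subset(0,\infty)$, which we may take as short as we like. Define $r\in(x_-,x_+)$ by $\int_{x_-}^{x_+}(\xi-r)\,d\xi/\beta(\xi)=0$, and put
$$\Phi(x)=\int_r^x\frac{d\xi}{\alpha(\xi)},\qquad P(x)=\int_r^x\frac{\xi-r}{\alpha(\xi)}\,d\xi,\qquad R(x)=\int_r^x\frac{\xi-r}{\beta(\xi)}\,d\xi .$$
Then $R(x_+)=R(x_-)$, whereas
$$P(x_+)-P(x_-)=\int_{x_-}^{x_+}\frac{(\xi-r)(\gamma(\xi)-\gamma(r))}{\beta(\xi)}\,d\xi<0. \tag{6}$$

For $v_0\in[x_-,r]$, let $v_1\ge r$ solve $P(v_1)=P(v_0)$. We take the interval short enough that always $v_1<2r$. Define $\mathrm{peak}(v_0)$ by
$$\Phi(\mathrm{peak}(v_0))=\Phi(x_-)+\Phi(v_1)-\Phi(v_0).$$
This function is continuous and strictly decreasing. We have $\mathrm{peak}(r)=x_-$, and (6) gives $\mathrm{peak}(x_-)>x_+$. So $\mathrm{peak}(v_*)=x_+$ for some $v_*\in(x_-,r)$.

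For $v_0$ near $v_*$, define $\mathrm{low}(v_0)\in(0,r)$ by $R(\mathrm{low}(v_0))=R(\mathrm{peak}(v_0))$. It is strictly increasing, and $\mathrm{low}(v_*)=x_-$. Fix a short closed interval $J\subset(x_-,r)$ centered at $v_*$, on which $\mathrm{low}$ is defined and $\mathrm{peak}>r$.

The network depends on $v_0\in J$ and on a large integer $n$. All error terms below are uniform in $v_0$. Put $r^+=r+r/n$. The servers are

- a *cap* server of capacity $nr^+$,
- a *main* server of capacity $3nr$,
- $n$ *gates*, each of capacity $(n+1)r^+$.

There are $n$ sessions of each of the following three types, all of weight 1. Sessions of the same type will behave identically.

| Type | Rate | Path |
|---|---|---|
| test | $x$ | main |
| mirror $j$ | $2r-v$ | main, gate $j$ |
| trigger | $u$ | cap, main, gates $1,\dots,n$ |

The test sessions use $(\alpha,\beta)$. A mirror at rate $\xi$ has decrease speed $\alpha(\max\{2r-\xi,0\})$, and its increase speed is $n$ times as large. Thus $\dot v=\alpha(v)$ when it is blocked, and $\dot v=-n\alpha(v)$ when it is happy. The triggers use AIAD, with decrease speed $n\sup\alpha$ and an increase speed chosen below.

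### B. Non-monotone flow control: a single cycle

We start with empty queues, $x=x_-$ and $v=u=r$. A cycle has four phases.

*Phase 1: the mirrors rise.* All sessions are happy. The variable $v$ reaches $v_0$ at time $t_1=(\Phi(r)-\Phi(v_0))/n$. We choose the increase speed of the triggers so that the gates saturate at exactly this time. This requires
$$u(t_1)=r+(v_0+r/n)/n<r^+,$$
so the speed is of order 1. The main server is not saturated, because $x=x_-+O(1/n)$ and $v_0-x_-$ is bounded away from zero.

*Phase 2: the test sessions rise.* The triggers have the smaller rate at the gates, so they remain happy. They reach $r^+$ in time $O(1/n)$, and they are then stable at that rate.

Meanwhile the share of each mirror at its gate, which is $(n+1)r^+-nu$, falls to $r^+$ at a speed of order $n$. The mirrors are therefore blocked throughout this phase. The queue of each mirror is
$$P(v_0)-P(v)+O(1/n).$$
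It first grows and then shrinks, and the phase ends when it empties, at $v=v_1+O(1/n)$.

The test sessions are happy. Indeed, $x$ and $v$ obey the same differential equation, so $\Phi(v)-\Phi(x)$ keeps its initial value, which is positive and bounded away from zero. Hence $v-x>r/n\ge u-r$, and the main server is not saturated. The phase ends with $x=\mathrm{peak}(v_0)+O(1/n)$.

*Phase 3: the test sessions are cut.* The mirrors are happy and rise to rate $r$ in time $O(1/n)$. The gates are not saturated, and the cap server keeps the triggers from rising.

The main server saturates when $v=x+r/n$. From then on a test session receives $v-r/n$. This share falls at a speed of order $n$, so the test sessions are blocked.

When the share reaches $r^+$, the triggers are squeezed as well, and the level of the main server becomes $(r+v)/2$. The triggers are stable and follow this level, which their decrease speed permits. The mirrors stay below the level until the phase ends with $v=u=r$.

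*Phase 4: the test sessions drain.* The main server has level $r$. The mirrors and triggers are stable at rate $r$. The queue of each test session is
$$R(\mathrm{peak}(v_0))-R(x)+O(1/n).$$
It empties when $x=x_{\mathrm{end}}=\mathrm{low}(v_0)+O(1/n)$.

### C. Non-monotone flow control: closing the cycle

After Phase 4 the network is in its initial state, except that $x_-$ has been replaced by $x_{\mathrm{end}}$. Each event in the cycle occurs at a simple zero of a quantity that depends continuously on $v_0$. So $x_{\mathrm{end}}$ is continuous in $v_0$.

For large $n$, the difference $x_{\mathrm{end}}-x_-$ has opposite signs at the two ends of $J$. Hence $x_{\mathrm{end}}=x_-$ for some $v_0\in J$. The resulting trajectory is periodic, and the test rates swing from below $r$ to above $r$.

The network is acyclic. The mirrors and triggers have constant ratios of speeds, and the mirrors use AIAD if $\alpha$ is constant. This proves Theorem 3. ∎

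## VI. Inconsistent Weights

This section proves Theorem 4. Let the flow control have increase speed $\alpha$ and decrease speed $\delta x$. Put $c=4\alpha/\delta$ and $p=\varepsilon c/11$.

Divide the six sessions into three pairs, indexed modulo 3. For each session of pair $m+1$, create a server of capacity $3c$. It carries this session with weight 1, and both sessions of pair $m$ with weight $1+\varepsilon$. No queue will form, so the order of the servers on a path is immaterial.

Let $\xi$ be the function of period 9 given by
$$\xi(s)=s-4\ \ (0\le s\le6),\qquad \xi(s)=14-2s\ \ (6\le s\le9).$$
Give the sessions of pair $m$ the rate $c+p\,\xi(\alpha t/p+3m)$. Direct substitution gives
$$2\xi(s)+\xi(s+3)=\begin{cases}3s-9,&0\le s\le3,\\ 0,&3\le s\le6,\\ 18-3s,&6\le s\le9.\end{cases}$$
So no server is overloaded, and a server is saturated exactly while the rate of its weight-1 session is falling.

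All rates lie in $[c-4p,c+2p]$, and $(1+\varepsilon)(c-4p)>c+2p$. Hence the level of a saturated server is attained by its weight-1 session alone. Every session is therefore happy while it rises, which it does at speed $\alpha$.

While a session falls, it is stable and follows its share at speed $2\alpha$. This is permitted, because $\delta(c-4p)\ge2\alpha$. These rates thus form a periodic trajectory. ∎

## VII. Conclusions

In the fluid model studied here, fair queueing with consistent weights prevents the oscillations found in [1]. The scheduler needs no knowledge of the flow controls, and the sessions need not agree on one. It suffices that each is monotone, and no other smooth flow control can be added to this class.

Several questions remain. Our bound on $C_*$ is exponential in the number of bottleneck levels, and $\tau_0$ depends on the gaps between them. We do not know whether either dependence is necessary. Theorem 3 uses auxiliary monotone sessions, and we do not know which non-monotone flow controls oscillate when every session runs the same one. Finally, our sources change their rates continuously and our servers never drop fluid. It would be interesting to find an energy argument for packet schedulers, small buffers, and windows that are halved at each loss.

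## References

[1] M. Andrews and A. Slivkins, "Oscillations with TCP-like flow control in networks of queues," *IEEE INFOCOM*, 2006. Full version: arXiv:0812.1321.

[2] D. Bansal and H. Balakrishnan, "Binomial congestion control algorithms," *IEEE INFOCOM*, 2001.

[3] D. Bertsekas and R. Gallager, *Data Networks*, 2nd ed., Prentice Hall, 1992.

[4] D.-M. Chiu and R. Jain, "Analysis of the increase and decrease algorithms for congestion avoidance in computer networks," *Computer Networks and ISDN Systems*, vol. 17, 1989.

[5] A. Demers, S. Keshav and S. Shenker, "Analysis and simulation of a fair queueing algorithm," *ACM SIGCOMM*, 1989.

[6] P. Dupuis and K. Ramanan, "A Skorokhod problem formulation and large deviation analysis of a processor sharing model," *Queueing Systems*, vol. 28, 1998.

[7] P. B. Godfrey, M. Schapira, A. Zohar and S. Shenker, "Incentive compatibility and dynamics of congestion control," *ACM SIGMETRICS*, 2010.

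[8] E. L. Hahne, "Round-robin scheduling for max-min fairness in data networks," *IEEE J. Selected Areas in Communications*, vol. 9, 1991.

[9] A. D. Jaggard, N. Lutz, M. Schapira and R. N. Wright, "Dynamics at the boundary of game theory and distributed computing," arXiv:1509.02955.

[10] F. P. Kelly, A. K. Maulloo and D. K. H. Tan, "Rate control for communication networks: shadow prices, proportional fairness and stability," *J. Operational Research Society*, vol. 49, 1998.

[11] S. H. Low and D. E. Lapsley, "Optimization flow control, I: basic algorithm and convergence," *IEEE/ACM Trans. Networking*, vol. 7, 1999.

[12] L. Massoulié and J. Roberts, "Bandwidth sharing: objectives and algorithms," *IEEE/ACM Trans. Networking*, vol. 10, 2002.

[13] A. K. Parekh and R. G. Gallager, "A generalized processor sharing approach to flow control in integrated services networks: the single-node case," *IEEE/ACM Trans. Networking*, vol. 1, 1993.

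[14] S. Shenker, "A theoretical analysis of feedback flow control," *ACM SIGCOMM*, 1990.

[15] A. L. Stolyar, "Maximizing queueing network utility subject to stability: greedy primal-dual algorithm," *Queueing Systems*, vol. 50, 2005.

[16] A. Tang, L. L. H. Andrew, K. Jacobsson, K. H. Johansson, H. Hjalmarsson and S. H. Low, "Queue dynamics with window flow control," *IEEE/ACM Trans. Networking*, vol. 18, 2010.
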